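# Arbitrarily many phase transitions in networks with two or three unequal groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community detection with unequal groups is usually described by at most two stable fixed points of belief propagation, one based on local information and one on global information, with a single first-order transition between them. Here we show that if the connection probabilities are unrestricted and the groups are very unequal in size, the number of groups places no bound on either count. For every $K$ we construct a sparse stochastic block model with two groups and no side information whose distributional belief propagation equation has at least $K$ stable fixed points, and which has at least $K$ spinodal transitions as the average degree varies. The two groups may even have the same average degree, so the result also holds for a binary channel on a Poisson tree. With three groups, we make both the best local accuracy and the Bayes-optimal accuracy jump at least $K$ times, so that local belief propagation alternates between being exactly optimal and strictly suboptimal. All the jumps are true discontinuities at finite, though very large, average degree.

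## I. Introduction

The accuracy with which communities can be recovered from a sparse network can change abruptly with the parameters of the network. In the stochastic block model these changes are understood through the fixed points of belief propagation [1]. For two symmetric groups there is one continuous transition, and Yu and Polyanskiy [2] proved that there is at most one nontrivial fixed point. With more groups, two stable fixed points can coexist, producing a "hard" regime in which belief propagation falls short of the best possible accuracy.

Zhang, Moore, and Newman [3] asked what becomes of this picture when the groups have unequal sizes or average degrees. They used the cavity method and simulated networks with one within-group and one between-group connection probability. They found no transition for up to four groups. For more groups they found a single coexistence region, which closes as the asymmetry grows.

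For general connection probabilities, two very unequal groups already show such a region. Montanari [4] derived it with the cavity method and proved a gap between local algorithms and exhaustive search. It also appears in the large-degree analyses of Refs. [5, 6] and, with node labels, of Ref. [7]. Ricci-Tersenghi, Semerjian, and Zdeborová [8] catalogued the phase diagrams of many sparse models. They remarked that several hard phases separated by easy ones are conceivable, but met no such case. As far as we know, no two-group model has been shown to have more than two stable fixed points of the distributional equation. One might therefore hope that the conclusion of Ref. [3] survives in a weaker form: a small number of groups should allow only a small number of transitions.

In this paper we show that it does not. Two groups can have arbitrarily many stable fixed points and spinodal transitions. Three groups with distinct average degrees can have arbitrarily many information-theoretic transitions, and arbitrarily many regimes that are hard for local algorithms. Our examples lie outside the two-parameter family simulated in Ref. [3] and do not contradict those simulations.

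The cause is that a node has a whole number of neighbors. In our two-group example a rare group is almost an independent set. Each edge to a recognized member lowers a node's log-odds of membership by a large amount $L$, while the absent edges raise them in proportion to the fraction of members recognized. The members thus fall into classes whose log-odds are $L$ apart, and the loss of one class can cause the loss of the next. We tune the model so that each class is worth about one spacing, which makes many different cutoffs self-consistent. The Gaussian approximation used in large-degree analyses erases this effect.

Several jumps are known to occur in codes with suitably designed degree distributions [9] and in the recovery of suitably designed planted subgraphs [10]. There the description of the model can grow with the number of jumps. Here the number of parameters is fixed.

In Sections II and III we define the model and its transitions and state our results. Section IV treats two groups and Section V treats three. Section VI gives our conclusions.

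## II. The stochastic block model

Each of $n$ nodes independently joins group $a\in\{1,\dots,q\}$ with probability $\gamma_a$. Nodes in groups $a$ and $b$ are joined independently with probability $c_{ab}/n$. The parameters are known and do not depend on $n$. Group $a$ has average degree $c_a=\sum_b c_{ab}\gamma_b$.

### A. Belief propagation

A *belief* is a probability vector $\mu=(\mu_1,\dots,\mu_q)$, and a *law* is a distribution $P$ of beliefs with mean $\gamma$. Any observation of a node's group defines a law, namely the distribution of the posterior. Given that the group is $a$, the belief has distribution $P_a=(\mu_a/\gamma_a)P$. We write $E$ and $E_a$ for the corresponding expectations.

A node of group $a$, the *root*, receives from its neighbors a Poisson process of beliefs $\mu^k$ with intensity $\sum_b c_{ab}\gamma_bP_b=(c\mu)_aP$. Its posterior is

$$\nu_a\propto\gamma_a e^{-c_a}\prod_k(c\mu^k)_a. \tag{1}$$

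We denote the law of $\nu$ by $\mathcal TP$. The map $\mathcal T$ describes one step of belief propagation as $n\to\infty$. A fixed point is *stable* if it attracts all laws in some weak neighborhood.

The map $\mathcal T$ is weakly continuous, and a more informative input gives a more informative output. The iterates starting from the prior, $\mu=\gamma$, therefore increase to a fixed point $P_{\rm loc}$. Those starting from the planted groups decrease to a fixed point $P_{\rm pl}$.

We measure accuracy by the marginal overlap of Ref. [3], normalized to lie in $[0,1]$:

$$A(P)=\frac{E\sum_a\mu_a^2-\bar\gamma}{1-\bar\gamma},\qquad \bar\gamma=\sum_a\gamma_a^2. \tag{2}$$

Thus $1-A$ is the normalized mean squared error. Put $A_{\rm loc}=A(P_{\rm loc})$ and $A_{\rm pl}=A(P_{\rm pl})$. Let $A_n$ be the accuracy of the exact posterior marginals on the $n$-node network, and put $A_{\rm opt}=\limsup_nA_n$. We have the standard bounds [4, 5]

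$$A_{\rm loc}\le\liminf_nA_n\le A_{\rm opt}\le A_{\rm pl}. \tag{3}$$

Indeed, $\ell$ steps from the prior give the posterior based on the neighborhood of radius $\ell$ [3], so $A_{\rm loc}$ is the best accuracy of algorithms that use bounded neighborhoods. For the last inequality, reveal the groups of all nodes at distance $\ell$ or more. The hidden nodes form a small tree with high probability, and the non-edges of a hidden node of group $a$ contribute a factor $e^{-c_a}(1+o(1))$. The posterior is then given by $\ell$ steps from the planted groups.

The following quantities compare groups 1 and 2:

$$p=\frac{\mu_1}{\mu_1+\mu_2},\quad h=\log\frac{\mu_1}{\mu_2},\quad \varphi=e^{-h}\log(1+e^h),\quad \chi(P)=E_1\big[p\sqrt{1-p}\,\big].$$

As $p$ goes from 0 to 1, $\varphi$ decreases continuously and strictly from 1 to 0. We have $1-p\le\varphi\le\min(1,e^{-h/2})$ and $p\sqrt{1-p}\le e^{-|h|/2}$.

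### B. A contraction criterion

We prove stability with a metric of Zolotarev type. A related use of a square-root potential appears in Ref. [11].

Extend all functions on the simplex homogeneously with degree one. Fix a function $\Psi$ that is continuous and strongly convex on the simplex. Call a continuous $f$ a *test function* if $\Psi+f$ and $\Psi-f$ are convex, and let $D(P,P')$ be the supremum of $|\int f\,d(P-P')|$ over test functions.

After subtracting a linear function we may assume that $f$ vanishes at the vertices. Then $|f|\le2\max|\Psi|$, so $D$ is bounded. A small multiple of any polynomial is a test function, so $D$ controls all moments. Write $\circ$ for the componentwise product.

**Lemma 1.** *Suppose that for every mixture $P_\tau=(1-\tau)P+\tau P'$ the function $\tfrac12\Psi(\mu)-E_{\nu\sim\mathcal TP_\tau}\Psi(\nu\circ c\mu)$ is convex in $\mu$. Then $D(\mathcal TP,\mathcal TP')\le\frac12D(P,P')$.*

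*Proof.* By homogeneity,

$$\int f\,d\mathcal TP_\tau=\sum_{N\ge0}\frac1{N!}\int f\Big(\big(\gamma_ae^{-c_a}\textstyle\prod_{k\le N}(c\mu^k)_a\big)_a\Big)\,dP_\tau^{\otimes N}.$$

The derivative in $\tau$ is $\int G_f\,d(P'-P)$, where $G_f(\mu)=E_{\nu\sim\mathcal TP_\tau}f(\nu\circ c\mu)$. If $f$ is a test function, then $\frac12\Psi\pm G_f=(\frac12\Psi-G_\Psi)+G_{\Psi\pm f}$ is convex, so $2G_f$ is a test function. Now integrate over $\tau$. ∎

We check the hypothesis using Hessians at interior points. For a direction $v$, write $[ab]=\mu_av_b-\mu_bv_a$. The function $\Psi_0=-4\sqrt{\mu_2(\mu_1+\mu_2)}$ has Hessian form

$$H^0_\mu(v)=\frac{[12]^2}{(\mu_2(\mu_1+\mu_2))^{3/2}}.$$

Put $m=c\mu$ and $\Delta_{ab}=m_a(cv)_b-m_b(cv)_a$. Substituting, and using $\nu_1m_1+\nu_2m_2\ge(\nu_1+\nu_2)\min(m_1,m_2)$, we get

$$E_{\nu\sim\mathcal TP}\,H^0_{\nu\circ c\mu}(\nu\circ cv)\le\frac{\gamma_1\,\chi(\mathcal TP)\,\Delta_{12}^2}{(m_2\min(m_1,m_2))^{3/2}}. \tag{4}$$

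## III. Detectability transitions

As in the disassortative experiments of Ref. [3], we vary the average degree by multiplying all the $c_{ab}$ by a common factor. All our accuracies are nondecreasing in this factor, since edges can be deleted at random. Following Ref. [3], we call a jump of $A_{\rm pl}$ a *spinodal* transition, a jump of $A_{\rm opt}$ a *condensation* transition, and a jump of $A_{\rm loc}$ a *hard/easy* transition.

**Theorem 1 (two groups).** *For every $K$ there are group sizes $\gamma_1,\gamma_2$ and a positive symmetric $2\times2$ matrix whose multiples have the following properties.*

*(a) At some average degree, $\mathcal T$ has at least $K$ stable fixed points with distinct accuracies. Each is reached by starting from the planted groups with a suitable fraction erased.*

*(b) As a function of the average degree, $A_{\rm pl}$ has at least $K$ discontinuities.*

*The matrix can be chosen with $c_1\ne c_2$ or with $c_1=c_2$.*

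When $c_1=c_2$, the map $\mathcal T$ is the recursion for broadcasting one bit down a Poisson tree through the channel $c_{ab}\gamma_b/c_1$. For a fixed asymmetric binary channel, the information that distant leaves hold about the root can thus jump as many times as we like as the branching number grows.

**Theorem 2 (three groups).** *Let $K\ge10$ be even. There is a family of three-group models with distinct average degrees, indexed by $L$ and with $c_{ab}$ proportional to $t\in[1,K^2]$, together with continuous functions $x_0(t)<\dots<x_K(t)$ and thresholds*

$$1<t_1^{\rm sp}<t_1^{\rm c}<t_1^{\rm he}<t_2^{\rm sp}<\dots<t_K^{\rm sp}<t_K^{\rm c}<t_K^{\rm he}<K^2,$$

*such that the following hold. Pair $A_{\rm pl},A_{\rm opt},A_{\rm loc}$ with the thresholds marked sp, c, he respectively.*

*(a) Away from its thresholds, each accuracy tends to $x_i(t)$ as $L\to\infty$, where $i$ is the number of its thresholds below $t$.*

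*(b) For all large $L$, each accuracy has a discontinuity within $o(1)$ of its $i$th threshold, of height $x_i-x_{i-1}+o(1)$, for $i=1,\dots,K$.*

*(c) On any compact set disjoint from the windows $[t_i^{\rm sp},t_i^{\rm he}]$, and for all large $L$, we have $P_{\rm loc}=P_{\rm pl}$ and hence $\lim_nA_n=A_{\rm loc}$.*

For large $L$, local belief propagation is therefore strictly suboptimal on an interval inside each $(t_i^{\rm c},t_i^{\rm he})$, and exactly optimal on an interval between any two of these.

For equal groups the hard/easy transition is predicted by the algebraic condition $c_{\rm in}-c_{\rm out}=q\sqrt c$, where $c$ is the average degree. Nothing similar can describe all the transitions of unequal groups.

**Corollary.** *The set of parameters at which a spinodal transition occurs for $q=2$ cannot be defined by finitely many equations and inequalities built from polynomials, exponentials and logarithms, even with quantifiers over real variables. The same holds for condensation and hard/easy transitions for $q=3$.*

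*Proof.* Such a set is definable in an o-minimal structure [12]. By uniform finiteness [13], its intersections with the rays $\{(\gamma,tc):t>0\}$ have a bounded number of connected components. These intersections are countable, because the accuracies are monotone, so they have bounded size. This contradicts Theorems 1 and 2. ∎

## IV. Networks with two groups

### A. The construction

Fix $r\in(1,2]$ and let $j$ be a large integer. Put $M=j/r$, and define $L>1$ and $C$ by

$$C=Me^L,\qquad C\,\frac{e^{-M}M^j}{j!}=L.$$

Stirling's formula gives $L\sim(\log r-1+1/r)j$, so $j$, $M$ and $L$ have the same order. Put $\theta=1-e^{-L}$, and define the size $\gamma=\gamma_1$ of the rare group by

$$\log\frac{1-\gamma}{\gamma}=\theta C-jL.$$

In particular $\gamma\le e^{-C/2}$. Fix any $\omega\in[0,2\gamma]$ and set

$$c_{11}=de^{-L},\quad c_{12}=d,\quad c_{22}=d(1-\omega),\qquad d=\frac{C+bL}{\gamma}. \tag{5}$$

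The parameter $b$ ranges over a fixed bounded interval and only rescales the matrix. We have $c_2-c_1=d[\theta\gamma-\omega(1-\gamma)]$, so the degrees differ for $\omega=0$ and agree for $\omega=\theta\gamma/(1-\gamma)$.

We use two rescaled measures of error,

$$z(P)=\frac CL\,E_1\varphi,\qquad \varepsilon(P)=\frac CL\,[1-A(P)]=\frac CL\,\frac{E_1(1-p)}{1-\gamma}.$$

Call $P$ *regular* if $C\,P_1(h<2L)\le L^{3/2}$. The regular laws form a closed convex set containing the planted law. Finally, put $z_i=r^i/(r-1)$ for every integer $i$.

### B. One iteration

In the limit, one iteration acts on $z$ as the staircase $F(z)=z_{\lceil z-b\rceil}$.

**Lemma 2.** *Let $j\to\infty$ along a sequence on which $b$ converges, $P$ is regular, and $z(P)\to z<\infty$. Then $C\,(\mathcal TP)_1(h\le2L)=O(L)$, so $\mathcal TP$ is eventually regular. Writing $b$ also for its limit:*

*(a) If $z-b$ is not an integer, then $z(\mathcal TP)$ and $\varepsilon(\mathcal TP)$ tend to $F(z)$, and $C\chi(\mathcal TP)\to0$.*

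*(b) If $z-b=i$ is an integer, the limit points of $z(\mathcal TP)$ lie in $[z_i,z_{i+1}]$. If $z(\mathcal TP)$ tends to an endpoint, then $\varepsilon(\mathcal TP)$ has the same limit.*

*Proof.* Let the root be in group 1. By Eq. (1) its log-odds are

$$h'=L(j+b)+o(1)-d\omega(1-\gamma)-\sum_kg(p_k).$$

Here $g=g_0+g_1$, with

$$g_0=-\log(1-\theta p)\in[0,L],\qquad g_1=\log[1-\omega(1-p)]=O(\gamma).$$

The incoming beliefs have intensity $\iota=d(1-\theta p)P$. On $p>0$ this equals $(C+bL)(e^{-L}+e^{-h})P_1$.

Let $N$ be the number of neighbors with $h\ge2L$. By regularity, $N$ is Poisson with mean $M'=M(1+O(e^{-L/2}))$. Each of these neighbors has $g=L+O(e^{-L})$. Let $U$ be $d\omega(1-\gamma)$ plus the sum of $g$ over the other neighbors. It is independent of $N$.

We first find the mean of $U$. We have $\int g_1\,d\iota=-d\omega(1-\gamma)+O(d\gamma^2)$, of which the region $h\ge2L$ supplies $O(\gamma M)$. So $g_1$ cancels the constant up to $o(1)$. Next,

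$$0\le\varphi-e^{-h}g_0=e^{-h}\log(1+e^{h-L})\le e^{-L},$$

so $(e^{-L}+e^{-h})g_0$ is within $Le^{-L}$ of $\varphi$. By regularity, the resulting error over $h<2L$ is $O(L^{5/2}e^{-L})$. On $h\ge2L$ we have $C\varphi=O(L^2e^{-L})$. Hence

$$EU=L\,z(P)+o(1).$$

Next we bound the fluctuations. Use $\iota=de^{-g_0}P$ and $g_0^2e^{-g_0/2}=O(p)$. For $|s|\le\frac12$, the exponential formula for Poisson sums gives

$$\log Ee^{s(U-EU)}\le s^2\!\int_{h<2L}\!g^2e^{|g|/2}\,d\iota=O\big(s^2d\,E[p+\gamma^2;\,h<2L]\big)=O(s^2L^{3/2}).$$

Thus $E\exp(|U-EU|/L^{3/4})=O(1)$.

On the event $N=j-i$ we now have

$$h'=L\,[b+i-z(P)]-(U-EU)+O(1+|i|).$$

There is therefore $\delta>0$ such that, for every integer $i\ne z-b$,

$$E\big[e^{\mp h'/L^{3/4}}\,\big|\,N=j-i\big]=O\big(e^{-\delta(1+|i|)L^{1/4}}\big), \tag{6}$$

with the upper sign for $i>z-b$ and the lower sign for $i<z-b$. In the first case Eq. (6) bounds the conditional means of $\varphi$ and $1-p$ at the root. In the second it bounds those of $1-\varphi$ and $p$. In both it bounds that of $p\sqrt{1-p}$.

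These events have weights $W_i=(C/L)\Pr[N=j-i]$. By the definition of $C$ and the ratios of Poisson probabilities, $W_i\to r^i$ for fixed $i$, and $W_i\le2(j/M')^i$ for all $i$. Dominated convergence shows that the terms with $i\neq z-b$ contribute

$$\sum_{i<z-b}r^i+o(1)=F(z)+o(1)$$

to both $z(\mathcal TP)$ and $\varepsilon(\mathcal TP)$. They contribute $O(Le^{-\delta L^{1/4}})$ to $C\chi(\mathcal TP)$. This proves (a).

In case (b) one term remains, of limiting weight $r^i=z_{i+1}-z_i$. If its conditional mean of $\varphi$ tends to 0 or to 1, then so does that of $1-p$. This proves (b).

Finally, the terms with $i\le z-b+3$ have total weight $O(1)$. For the others, Eq. (6) holds with $h'-2L$ in place of $h'$, after reducing $\delta$. This gives $C\,(\mathcal TP)_1(h\le2L)=O(L)$. ∎

Since the lemma applies to every convergent sequence, passing to subsequences makes its conclusions uniform on compact ranges of $z$ and $b$ that satisfy its hypotheses.

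### C. Fixed points and spinodals

*Proof of Theorem 1(a).* Choose $r$ so close to 1 that

$$z_i-z_0=1+r+\dots+r^{i-1}\in[i,i+\tfrac14)\qquad(1\le i\le K),$$

and put $b=z_0+\frac12$. Let $\mathcal K_i$ be the set of regular laws with $|z(P)-z_i|\le\frac18$. These sets are closed, convex and disjoint. The set $\mathcal K_i$ contains the law obtained by erasing each planted group label with probability $z_iL/C$.

On $\mathcal K_i$ we have $z(P)-b\in[i-\frac58,i-\frac18]$. By Lemma 2, for large $j$ the map $\mathcal T$ sends $\mathcal K_i$ into its interior, and $C\chi(\mathcal TP)\to0$ uniformly on $\mathcal K_i$.

Take $\Psi=\Psi_0$. On the simplex $m_1\ge d\mu_2$ and $m_2\ge d(1-\omega)$. Also $\Delta_{12}=(\det c)[12]$, with $|\det c|\le d^2$. The right side of Eq. (4) is therefore at most $2C\chi(\mathcal TP)H^0_\mu(v)$.

By Lemma 1, $\mathcal T$ halves distances in $\mathcal K_i$. All moments of the iterates then converge, to limits independent of the starting point. So $\mathcal K_i$ contains one fixed point, which attracts all of $\mathcal K_i$. Its error $\varepsilon$ tends to $z_i$, so the $K$ accuracies are distinct. ∎

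*Proof of Theorem 1(b).* Any $r$ will do, including the one just chosen. Put $\beta_i=z_i-i$. For $i\le0$ we have $\beta_{i-1}-\beta_i=1-r^{i-1}\in(0,1)$.

Fix $i\le0$, and let $b$ converge to a point of $(\beta_i,\beta_{i-1}]$. In the limit $i-1<z_i-b<i$. Choose $\delta>0$ with $z_i+\delta-b<i$. By Lemma 2, the regular laws with $z(P)\le z_i+\delta$ form an invariant set for large $j$. It contains the planted law, which has $z=0$, and hence contains $P_{\rm pl}$.

Let $z$ be a limit point of $z(P_{\rm pl})$. If $z\ge z_i$, then Lemma 2(a) gives $z=z_i$. If $z<z_i$, put $k=\lceil z-b\rceil$. Lemma 2 gives $z\ge z_k$, so $k\le i-1$. Then

$$z_k\le z\le b+k\le\beta_k+k=z_k,$$

which forces $k=i-1$, $b=\beta_{i-1}$ and $z=z_{i-1}$. In either case $\varepsilon(P_{\rm pl})$ has the same limit as $z(P_{\rm pl})$.

Apply this to $i$ and to $i-1$. On a short closed interval around $\beta_{i-1}$, the error $\varepsilon(P_{\rm pl})$ is uniformly within $o(1)$ of the two-point set $\{z_{i-1},z_i\}$. It is near $z_i$ at the left end and near $z_{i-1}$ at the right end. For large $j$ it must therefore jump, and it falls by a factor $r+o(1)$. Taking $i=0,-1,\dots,1-K$ gives $K$ discontinuities. ∎

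## V. Networks with three groups

### A. The construction

The fixed points above are reached from the planted groups. To place a staircase in the path of local and optimal inference, we add a third group of hubs. A node's number of hub neighbors will act like the node labels of Ref. [7], although the hubs must themselves be inferred from the network.

Put $\kappa=(K^2+1)/2$, which is a half-integer, and let $\lambda=t/K$ and $\zeta=e^{-\kappa L}$. Take

$$\gamma\propto(\zeta,1,\zeta^3),\qquad c=\begin{pmatrix}0&d&t/\gamma_3\\ d&d&te^{-L}/\gamma_3\\ t/\gamma_3&te^{-L}/\gamma_3&t/\gamma_3\end{pmatrix},\qquad d=\frac{\lambda L}{\gamma_1}. \tag{7}$$

Implied constants below may depend on $K$, but not on $L$ or $t$. For large $L$, all nonzero entries lie in $[d,\zeta^{-4}]$, and

$$c_2-c_1=\lambda L-t(1-e^{-L})>0,\qquad c_2\le\zeta^{-3/2},\qquad c_3\ge\zeta^{-5/2}.$$

By Chernoff's bound, declaring a node a hub when its degree exceeds $\zeta^{-2}$ errs with probability at most $\xi=e^{-1/\zeta}$ in every group. This remains true if the degree is increased by one.

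We say that a law *shows the hubs* if it permits a test for group 3 with error at most $\xi$ in every group. This holds for the planted law, for every $\mathcal TP$, and for mixtures of these.

Since $\gamma_3\le\zeta^2\gamma_1$, Eq. (2) gives, for every law,

$$A(P)=E_1\mu_1+O(\zeta)=E_1p+O(\zeta). \tag{8}$$

For $N$ Poisson with mean $t$, define

$$x_i(t)=\Pr[N>\kappa-i],\qquad w_i=x_i-x_{i-1}\quad(i\ge1),\qquad w_0=x_0.$$

For $i=1,\dots,K$, define $t_i^{\rm sp}$, $t_i^{\rm c}$ and $t_i^{\rm he}$ respectively by

$$\lambda x_i=i-\tfrac12,\qquad \tfrac12\lambda(x_{i-1}+x_i)=i-\tfrac12,\qquad \lambda x_{i-1}=i-\tfrac12. \tag{9}$$

Each left side is continuous and strictly increasing in $t$. It is below $\frac12$ at $t=1$. By Chebyshev's inequality it is at least $K-4/K>K-\frac12$ at $t=K^2$. So the thresholds exist, and $t_i^{\rm sp}<t_i^{\rm c}<t_i^{\rm he}$.

No Poisson probability exceeds $(2et)^{-1/2}$, so $\lambda w_i<\frac12$ for $i\ge1$. Hence $\lambda x_{i+1}<i+\frac12$ at $t_i^{\rm he}$, which gives $t_i^{\rm he}<t_{i+1}^{\rm sp}$.

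### B. One iteration

The order parameter is now $x(P)=1-E_1\varphi$.

**Lemma 3.** *Let $L\to\infty$ along a sequence on which $t$ converges, $P$ shows the hubs, and $x(P)\to x$.*

*(a) If $|\lambda x-i|<\frac12$, then $x(\mathcal TP)$ and $A(\mathcal TP)$ tend to $x_i$, and $L\chi(\mathcal TP)\to0$.*

*(b) If $\lambda x=i-\frac12$, the limit points of $x(\mathcal TP)$ lie in $[x_{i-1},x_i]$. If $x(\mathcal TP)$ tends to an endpoint, then $A(\mathcal TP)$ has the same limit.*

*Proof.* Suppose first that the root is told which of its neighbors are hubs. A root of group 1 has a Poisson number $N$ of them, with mean $t$. Its log-odds of group 1 against group 2 are

$$\tilde h=L(N-\kappa+\lambda)-t(1-e^{-L})-U,\qquad U=\sum_{\text{non-hubs }k}\log(1+e^{h_k}).$$

On $p>0$ the non-hub neighbors have intensity $d\mu_2P=\lambda Le^{-h}P_1$. The $l$th cumulant of $U$ is therefore $\lambda L\,E_1[e^{-h}\log^l(1+e^h)]=O(L)$, and the first is $\lambda L[1-x(P)]$. Thus

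$$\tilde h=L[N-\kappa+\lambda x(P)]-(U-EU)+O(1).$$

The fourth moment gives $\Pr[|U-EU|>\delta L]=O(L^{-2})$ for fixed $\delta>0$.

In case (a), the limiting bracket is bounded away from zero and is positive exactly when $N>\kappa-i$. This gives the claimed limits for the posterior $\tilde p$ corresponding to $\tilde h$. In case (b), one value of $N$, of probability $w_i$, is undecided, and we argue as in Lemma 2(b).

Now remove the extra information. Conditional on the root not being a hub, its actual $p$ is the best mean-square predictor of $\tilde p$. Testing each neighbor recovers $\tilde p$ except with probability $c_2\xi$. Hence $E_1(p-\tilde p)^2\le c_2\xi/\gamma_1$, which is smaller than any power of $1/L$. Since $\varphi$ is uniformly continuous in $p$, and $p\sqrt{1-p}$ is Hölder continuous, the estimates carry over. Equation (8) converts them to statements about $A$. ∎

### C. Hard/easy and spinodal transitions

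Let $t$ converge, and let $x$ be a limit point of $x(P)$ for fixed points $P$. By Lemma 3 and Eq. (9), if the limiting $t$ lies outside the windows, then $x=x_i$, where $i$ is the number of windows below $t$, and $|\lambda x_i-i|<\frac12$. In window $i$ the only possibilities are

$$x_{i-1}\ \le\ y_i=(i-\tfrac12)/\lambda\ \le\ x_i.$$

Here $y_i=x_i$ only at $t_i^{\rm sp}$, and $y_i=x_{i-1}$ only at $t_i^{\rm he}$.

The first iterate from the prior observes only the degree. It shows the hubs, and its order parameter is at most

$$E_1e^h=\zeta\exp[(c_2-c_1)^2/c_2]\to0.$$

For $t\in[t_i^{\rm sp},t_i^{\rm he})$, choose $x^\circ\in(x_{i-1},y_i)$. By Lemma 3, the condition $x(P)\le x^\circ$ is preserved under iteration for large $L$. Hence $x(P_{\rm loc})\to x_{i-1}$.

Likewise, for $t\in(t_i^{\rm sp},t_i^{\rm he}]$, choose $x^\circ\in(y_i,x_i)$. The condition $x(P)\ge x^\circ$ holds for the planted law and is preserved, so $x(P_{\rm pl})\to x_i$.

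At the excluded endpoints the only possible limits are $x_{i-1}$ and $x_i$. In all these cases $A$ has the same limit as $x$, by Lemma 3.

On a short interval around $t_i^{\rm he}$, therefore, $A_{\rm loc}(t)$ is uniformly within $o(1)$ of $\{x_{i-1}(t),x_i(t)\}$, and it passes from the first value to the second. It must jump by $w_i+o(1)$. The same holds for $A_{\rm pl}$ around $t_i^{\rm sp}$. This proves parts (a) and (b) of Theorem 2 for these two accuracies.

### D. The easy phases

We now prove Theorem 2(c). Outside the windows, $x(P_{\rm loc})$ and $x(P_{\rm pl})$ tend to the same $x_i$. Lemma 3(a) then gives $L\chi(\mathcal TP_\tau)\to0$, uniformly over mixtures of the two fixed points and over the compact set of $t$.

The beliefs involved are interior points of the simplex. Indeed, Eq. (1) always gives $\nu_2,\nu_3>0$, and it gives $\nu_1>0$ when the inputs have $\mu_2>0$.

Take $\Psi=\Psi_0+\zeta^{-17}\Psi_1$, where $\Psi_1=-4(\sqrt{\mu_1\mu_3}+\sqrt{\mu_2\mu_3})$ has Hessian form

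$$H^1_\mu(v)=\sum_{a=1,2}\frac{[a3]^2}{(\mu_a\mu_3)^{3/2}}.$$

On the simplex, with $\sigma=\mu_2+\mu_3$, we have

$$H^0\ge\sigma^{-3/2}[12]^2,\quad H^1\ge\sigma^{-3/2}([13]^2+[23]^2),\quad m_1\ge d\sigma,\quad m_2,m_3\ge d.$$

In particular $\Psi$ is strongly convex there.

By the Cauchy–Binet formula, each $\Delta_{ab}$ is a combination of $[12]$, $[13]$ and $[23]$ whose coefficients are $2\times2$ minors of $c$, of size at most $\zeta^{-8}$. The coefficient of $[12]$ in $\Delta_{12}$ is $-d^2$. Equation (4) therefore gives

$$EH^0_{\nu\circ c\mu}(\nu\circ cv)\le2\lambda L\chi(\mathcal TP_\tau)\,H^0+4\zeta^{-16}H^1.$$

Because $\mathcal TP_\tau$ shows the hubs, the Cauchy–Schwarz inequality, applied to each outcome of the test, gives $E\sqrt{\nu_a\nu_3}\le2\sqrt\xi$ for $a=1,2$. Hence

$$EH^1_{\nu\circ c\mu}(\nu\circ cv)=\sum_{a=1,2}\frac{E\sqrt{\nu_a\nu_3}\;\Delta_{a3}^2}{(m_am_3)^{3/2}}\le12\sqrt\xi\,\zeta^{-16}(H^0+H^1).$$

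For large $L$, the first bound plus $\zeta^{-17}$ times the second is at most $\frac12(H^0+\zeta^{-17}H^1)$. Lemma 1 gives $D(P_{\rm loc},P_{\rm pl})\le\frac12D(P_{\rm loc},P_{\rm pl})$, so the two fixed points coincide. Equation (3) completes the proof of part (c).

### E. Condensation transitions

It remains to treat $A_{\rm opt}$. We work directly on the network and assume no formula for the free energy. Lemmas 4 and 5 are first-moment arguments in the planted model, of the kind used in Ref. [14].

In this subsection, $o(1)$ denotes a quantity that vanishes as $n\to\infty$ and then $L\to\infty$, the second limit being uniform in $t$. An event is *likely* if it has probability $1-o(1)$.

Let $S$ be group 1 and put $n_1=\gamma_1n$. Let $S'$ be group 1 in an assignment sampled from the posterior. By Eq. (8),

$$A_n=E|S\cap S'|/n_1+o(1). \tag{10}$$

Sort the non-hub nodes by their number $N$ of hub neighbors. Class $V_0$ has $N>\kappa$, and class $V_i$ has $N=\kappa-i+\frac12$ for $1\le i\le\kappa+\frac12$. Put $\rho_0=0$ and $\rho_i=i-\frac12$. By the law of large numbers, with probability tending to one as $n\to\infty$,

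$$|S\cap V_i|/n_1\to w_i,\qquad |V_i\setminus S|\le n_1e^{\rho_iL+O(1)}.$$

The degree test gives estimated classes $\hat V_i$, which agree with the true ones outside an expected $o(1)\,n_1$ nodes. The posterior sample has the same joint law with the network as the planted assignment. Its classes therefore agree with the $\hat V_i$, and so with the $V_i$, to the same precision.

Let $\rho(u)=0$ for $u\le x_0$ and $\rho(u)=\rho_i$ on $(x_{i-1},x_i]$, extended by its last value beyond 1. Define

$$\Phi(y)=\tfrac12\lambda y^2-\int_0^y\rho(u)\,du.$$

This function increases on $[0,x_0]$ and is strictly convex between consecutive $x_i$. Moreover

$$\Phi(x_i)-\Phi(x_{i-1})=w_i\big[\tfrac12\lambda(x_{i-1}+x_i)-(i-\tfrac12)\big].$$

Its unique maximizer on $[0,1]$ is therefore $x_i$ when $t_i^{\rm c}<t<t_{i+1}^{\rm c}$, where $t_0^{\rm c}=0$ and $t_{K+1}^{\rm c}=\infty$. At $t_i^{\rm c}$ its only maximizers are $x_{i-1}$ and $x_i$. This is a Maxwell construction, as in Ref. [9].

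**Lemma 4.** *Fix $i\le K$ and let $Y=|S\cap S'\cap V_{\le i}|/n_1$. It is likely that $Y\le x_i+o(1)$ and $\Phi(Y)\ge\Phi(x_i)-o(1)$.*

*Proof.* The first claim follows from the class sizes. Since $c_{11}=0$, the set $S'\cap V_{\le i}$ is independent. It likely has $(w_l+o(1))n_1$ nodes in each $V_l$ with $l\le i$.

Condition on the groups and on the edges at hubs. We count the sets $T\subset V_{\le i}$ with these class sizes and with $|T\cap S|=yn_1$. There are at most $2^{|S|}$ choices of $T\cap S$. There are at most $\exp(n_1[\alpha_l\rho_lL+O(1)])$ ways to take $\alpha_ln_1$ nodes from $V_l\setminus S$. We have $\alpha_l\le w_l+o(1)$ and $\sum_l\alpha_l=x_i-y+o(1)$. As $\rho$ is nondecreasing,

$$\sum_l\alpha_l\rho_l\le\int_y^{x_i}\rho(u)\,du+o(1).$$

Each pair in $T$ that is not contained in $S$ is an edge with probability $d/n$. So $T$ is independent with probability at most $\exp(-\frac12n_1\lambda L[x_i^2-y^2-o(1)])$. The expected number of independent such sets is thus at most

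$$\exp\big(n_1L[\Phi(y)-\Phi(x_i)+o(1)]\big).$$

A union bound over the polynomially many sizes finishes the proof. ∎

**Lemma 5.** *Uniformly on compact sets of $t<t_{i+1}^{\rm c}$, we have $E|S\cap S'\cap V_{>i}|=o(1)\,n_1$.*

*Proof.* With $\hat V_{>i}$ in place of $V_{>i}$, the left side is an expected sum of squared marginals over an observable set. Extra information can only increase it. Up to $o(1)\,n_1$, we may therefore reveal the hubs and the groups of all nodes in $V_{\le i}$.

Condition on this information and on all edges touching the hubs or $V_{\le i}$. The nodes $u\in V_l$, $l>i$, now belong to $S$ independently, with probabilities

$$\pi_u\le e^{-\rho_lL}(1-d/n)^{-|S\cap V_{\le i}|}=e^{L(\lambda x_i-\rho_l)+O(1)}.$$

What remains is an Erdős–Rényi graph on $V_{>i}$ with the edges inside $R=S\cap V_{>i}$ removed. Relative to the Erdős–Rényi law, a candidate $R'$ has likelihood

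$$\Lambda(R')=\mathbf 1[R'\text{ independent}]\,(1-d/n)^{-\binom{|R'|}2}.$$

Let $Z$ be the average of $\Lambda(R')$ over the prior $\pi$. It is the density of the observed graph, so $\Pr[Z<1/n]\le1/n$. Also,

$$E[\Lambda(R')\mid R]=(1-d/n)^{-\binom{|R\cap R'|}2}.$$

Fix $\eta>0$, and take $R$ with typical class sizes. The probability that $Z\ge1/n$ and a posterior sample shares at least $\eta n_1$ nodes with $R$ is at most

$$n\sum_{J\subset R,\ |J|\ge\eta n_1}(1-d/n)^{-\binom{|J|}2}\prod_{u\in J}\pi_u.$$

For $|J|=yn_1$, the bound on the product is largest when $J$ fills the lowest classes first. Each term is therefore at most

$$\exp\big(n_1L[\Phi(x_i+y)-\Phi(x_i)]+O(n_1)\big).$$

The bracket is negative and bounded away from zero for $y\ge\eta$, and there are $e^{O(n_1)}$ terms. For large $L$ the bound tends to zero as $n\to\infty$. ∎

Lemma 5 and Eq. (10) give $A_n=EY+o(1)$. For $t_i^{\rm c}<t<t_{i+1}^{\rm c}$, Lemma 4 then gives $A_n=x_i+o(1)$. This completes Theorem 2(a).

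For part (b) we must exclude a steep but continuous rise at fixed $L$. We use the blowing-up idea of Ahlswede, Gács, and Körner [15].

**Lemma 6.** *Fix a large $L$, parameters $t<t'$, and $0<y\le x\le2$. Suppose that along a sequence of $n$ an estimator at $t$ returns $\lfloor xn_1\rfloor$ nodes, at least $yn_1$ of which lie in $S$ with probability bounded away from zero. Then along this sequence an estimator at $t'$ returns $\lfloor xn_1\rfloor$ nodes, at least $(y-O(L^{-1/2}))n_1$ of which lie in $S$ with probability tending to one. The implied constant does not depend on $t'-t$.*

*Proof.* Fix the estimator's random seed at a good value. Split the network at $t'$ into $G_1$ and $G_2$ by placing each edge in $G_1$ with probability $t/t'$. Then $G_1$ follows the model at $t$.

The groups and $G_1$ can be generated from $n$ independent variables. The variable of node $u$ holds its group and the uniform random numbers deciding its edges to earlier nodes. Changing it affects only the group of $u$ and the edges at $u$.

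Consider the event that the estimator succeeds and all degrees are at most $\log n$. Its probability is bounded below. By the bounded-differences inequality, applied to the Hamming distance from this event, the actual outcome is within $n^{2/3}$ changes of it with probability tending to one.

Run the estimator on every graph within $2n^{2/3}\log n$ edge changes of $G_1$. This produces a list of at most $e^{n^{3/4}}$ sets. With probability tending to one, $G_1$ also has degrees at most $\log n$, and some listed set has at least $yn_1-n^{2/3}$ nodes in $S$.

Return the listed set that spans the fewest edges of $G_2$. Given the groups and $G_1$, those edges are independent. Put $s=(t'-t)/t$. For large $n$, a listed set with $y'n_1$ nodes in $S$ spans an expected

$$s\,n_1\big[\tfrac12\lambda L(x^2-y'^2)+O(1)\big]$$

of them. The $O(1)$ covers pairs containing a hub, since any node has at most about $st$ expected $G_2$-edges to hubs.

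A deviation of $sn_1$ has probability exponentially small in $n$, so with probability tending to one no listed set has such a deviation. The returned set therefore satisfies $y'^2\ge y^2-O(1/L)$. ∎

Let $x_-$ and $x_+$ be the values of $x_{i-1}$ and $x_i$ at $t_i^{\rm c}$, and fix a small $\eta>0$. By Lemma 4 there is a short interval $I$ around $t_i^{\rm c}$ on which $Y$ is likely within $\eta$ of $x_-$ or $x_+$. We may assume that $x_{i-1}$ and $x_i$ vary by less than $\eta$ on $I$.

Suppose that $A_{\rm opt}(t)>x_-+4\eta$ for some $t\in I$, with $L$ large. Since $A_n=EY+o(1)$, along a sequence of $n$ we have $\Pr[Y\ge x_+-\eta]\ge2\eta$. The set $S'\cap\hat V_{\le i}$ is a randomized estimator. With probability at least $\eta$ it has at most $(x_++2\eta)n_1$ nodes, of which at least $(x_+-2\eta)n_1$ lie in $S$.

Pad or trim it to the first size and apply Lemma 6. This gives a set $T$ at any $t'>t$. Posterior marginals minimize squared error, so along the same sequence

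$$1-A_n(t')\le\frac{E|T\triangle S|}{n_1}+o(1)\le1-x_++6\eta+o(1).$$

The error term is uniform in $t'$. Thus, once $A_{\rm opt}$ exceeds $x_-+4\eta$, it is at least $x_+-7\eta$ at every larger parameter. By part (a) it starts below the first level at the left end of $I$ and exceeds it at the right end. It therefore has a jump in $I$ of height at least $x_+-x_--11\eta$. Part (a) also bounds the height from above. Since $\eta$ and $I$ can be made arbitrarily small, this completes the proof of Theorem 2. ∎

## VI. Conclusions

We have shown that the number of groups does not limit the complexity of the phase diagram of the sparse stochastic block model. Two groups can have any number of stable fixed points and spinodal transitions. Three groups can have any number of condensation and hard/easy transitions, with exactly optimal local inference between the hard regimes. The division into one local and one global solution found in Ref. [3] therefore does not extend to unequal groups in general, even if "one" is replaced by any constant.

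The examples are extreme. Their rare groups are very small and their degrees very large, though independent of $n$. In the two-group example each spinodal changes a tiny error by a constant factor. In the three-group example the jumps of the normalized overlap stay bounded away from zero as $L$ grows, but they concern a small fraction of the nodes. Our hardness statements apply to local algorithms only.

We do not know whether two groups can have arbitrarily many condensation or hard/easy transitions. Nor do we know whether the number of transitions is bounded when every group contains at least a fixed fraction of the nodes.
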